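\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Convergence Proof for Distributed Graph Matching in Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the primal-dual algorithm of Tran, Sun, Anderson and Ahn, by which a connected network of agents computes the permutation between two isomorphic, friendly graphs. We give a short, self-contained proof of its global exponential convergence. An error trajectory that loses no energy over a time interval is a polynomial of constant norm, and is therefore constant. It follows that each unit of time shrinks the distance to the nearest equilibrium by a fixed factor. The proof needs no optimality conditions, no invariance principle and no spectral analysis of the dynamics. It also identifies the limit of the whole state. A four-vertex example shows that friendliness cannot be weakened to asymmetry.
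\end{abstract}

\section{Introduction}
Two weighted graphs with adjacency matrices $A,B\in\R^{n\times n}$ are isomorphic when $\Pi A=B\Pi$ for some permutation matrix $\Pi$. Finding this matrix is the exact case of \textit{graph matching}. Aflalo, Bronstein and Kimmel \cite{Aflalo} showed that, for the class of \textit{friendly} graphs, it suffices to minimize $\|XA-BX\|$ over all matrices $X$ with unit row sums.

Tran, Sun, Anderson and Ahn \cite{Tran} solve this relaxation over a network in which each agent holds one column of $A$ and one of $B$. Their algorithm is a saddle-point flow of the kind developed for matrix equations in \cite{Zeng,Deng}. Their main result \cite[Theorems 2 and 3]{Tran} says that the flow converges globally and exponentially to an equilibrium, and that every agent recovers the permutation.\footnote{All numbering and comparisons refer to the arXiv version of \cite{Tran}. We have not been able to consult the later journal article \cite{TranJ}.} The proof derives optimality conditions for a constrained problem and uses them in a long calculation of a Lyapunov derivative. It then invokes LaSalle's principle for convergence, the theorem of \cite{Aflalo} for the limit, and a lemma on linear systems \cite[Lemma 2.2]{Zeng} for the rate. We know of no other proof. For a related least squares flow, Liu et al.\ \cite{Liu} proceed instead by excluding imaginary eigenvalues and passing to the Jordan form. Holding and Lestas \cite{Holding} study general saddle-point flows through the solutions that keep a constant distance from the equilibria.

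We prove the main result of \cite{Tran} by a single contraction estimate. There are three simplifications. First, the flow is homogeneous and linear, so its energy balance can be computed in three lines without reference to any optimal point. Second, one equilibrium with zero multipliers can be written down, which makes optimality conditions unnecessary. Third, a solution that loses no energy for one unit of time is a polynomial, and hence stationary. This gives convergence, the exponential rate and the limit at once. No result of the cited papers is assumed.

The dissipated quantity, and the order in which the variables are examined, come from \cite[Eq.~(18) and Step 2]{Tran}. Obtaining exponential decay from energy loss over a fixed interval is a standard device in stabilization; see, e.g., \cite{Haraux}. The orthogonality of the kernel and range of a dissipative operator, used below, is also classical.

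Section \ref{sec:pre} recalls the matching problem. Section \ref{sec:main} states the algorithm and proves its convergence. Section \ref{sec:ex} shows that friendliness is necessary, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsubsection*{Notation}
The undirected weighted graphs $\mc G_1$ and $\mc G_2$ have symmetric adjacency matrices $A,B\in\R^{n\times n}$, with $i$th columns $a_i$ and $b_i$. We write $e_i$ for the $i$th coordinate vector, $\one$ for the all-ones vector, and $J=I-\frac1n\one\one^\top$. Vectors, matrices and tuples of these carry the entrywise inner product $\ip\cdot\cdot$ and its norm $\|\cdot\|$, which for matrices is the Frobenius norm. The set of permutation matrices is $\mc P$.

\subsection{Graph Matching}
We assume that the graphs are isomorphic, and fix $\Pi^*\in\mc P$ with $\Pi^*A=B\Pi^*$. A graph is \textit{asymmetric} if its only automorphism is the identity.

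\begin{definition}[Friendly Graphs \cite{Aflalo}]
A graph is friendly if no eigenvector of its adjacency matrix is orthogonal to $\one$.
\end{definition}

The usual definition also requires a simple spectrum. This is automatic, since an eigenspace of dimension at least two contains a nonzero vector orthogonal to $\one$.

The theorems of \cite{Tran} are worded for asymmetric graphs, under the standing assumption that these are friendly (see the end of Section II-C there). We make that assumption explicit. It is justified by the next result, which the convergence proof does not use.

\begin{Theorem}[{cf.\ \cite[Theorem 1]{Tran}}]\label{thm:generic}
For $n\ge3$, almost every choice of the $\binom n2$ nonnegative edge weights gives a friendly graph.
\end{Theorem}
\begin{proof}
A short argument is given in the Appendix.
\end{proof}

\subsection{Convex relaxation of graph matching}
With $\mc D_n=\{X\in\R^{n\times n}:X\one=\one\}$, the relaxed problem is
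\begin{equation}\label{eq:rgm}
(\mathrm{RGM})\qquad \min_{X\in\mc D_n}\|XA-BX\|^2 .
\end{equation}
Its solutions are the matrices $\Pi^*+D$ with $D\one=0$ and $DA=BD$. The uniqueness theorem of \cite{Aflalo} thus reads as follows.

\begin{Lemma}\label{lm:unique}
If $\mc G_1$ is friendly, $D\one=0$ and $DA=BD$, then $D=0$.
\end{Lemma}
\begin{proof}
If $Bv=\beta v$, then $AD^\top v=D^\top Bv=\beta D^\top v$ and $\one^\top D^\top v=0$. Friendliness forces $D^\top v=0$, and the eigenvectors of $B$ span $\R^n$.
\end{proof}

\section{Distributed Optimization to Solve RGM}\label{sec:main}
\subsubsection*{Multi-agent network}
Agent $i\in\{1,\ldots,n\}$ knows $a_i$ and $b_i$. The agents communicate over a connected undirected graph $\mc H$, with weights $w_{ij}=w_{ji}$ that are positive on edges and zero otherwise. Its Laplacian acts on tuples $U=(U_1,\ldots,U_n)$ of matrices by $(LU)_i=\sum_jw_{ij}(U_i-U_j)$. It is self-adjoint, and
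\[
\ip{LU}{U}=\sum_{i<j}w_{ij}\|U_i-U_j\|^2\ge0 .
\]
By connectivity, the conditions $\ip{LU}U=0$, $LU=0$ and $U_1=\cdots=U_n$ are equivalent. Hence the range of $L$, which is $(\ker L)^\perp$, consists of the tuples with sum zero.

\subsection{Distributed learning scheme}
Agent $i$ stores $P_i,K_i,\Theta_i,\Upsilon_i\in\R^{n\times n}$ and $y_i,z_i,\lambda_i\in\R^n$, where $P_i$ is its estimate of $\Pi^*$. Omitting the index denotes the tuple over all agents, and the state is $Q=(P,y,z,K,\lambda,\Theta,\Upsilon)$. Put
\begin{gather*}
r_i=P_ia_i-y_i,\qquad s_i=P_i^\top b_i-z_i,\\
C_i=y_ie_i^\top-e_iz_i^\top-(LK)_i .
\end{gather*}
In this notation, Algorithm 2 of \cite{Tran} is
\begin{subequations}\label{eq:flow}
\begin{align}
\dot P_i&=-\big[r_ia_i^\top+b_i(s_i+\lambda_i)^\top+(LP+L\Theta)_i\big]J,\label{eq:P}\\
\dot y_i&=r_i-\Upsilon_ie_i,\qquad
\dot z_i=s_i+\lambda_i+\Upsilon_i^\top e_i,\label{eq:yz}\\
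\dot K&=L\Upsilon,\qquad \dot\lambda=s,\qquad \dot\Theta=LP,\label{eq:int}\\
\dot\Upsilon&=C-L\Upsilon.\label{eq:U}
\end{align}
\end{subequations}
It may start from any \textit{admissible} state, meaning one with $P_i\in\mc D_n$ for all $i$.

The right-hand side is linear in $Q$, so we write \eqref{eq:flow} as $\dot Q=MQ$. Differences of admissible states form the subspace
\[
\mc T=\{Q:P_i\one=0\text{ for all }i\}.
\]
Since $J\one=0$, the range of $M$ lies in $\mc T$. The flow therefore preserves both $\mc T$ and admissibility.

\subsection{Stability Analysis}
We begin with the energy balance.

\begin{Lemma}\label{lm:energy}
For every $Q\in\mc T$,
\begin{equation}\label{eq:energy}
\ip Q{MQ}=-\|r\|^2-\|s\|^2-\ip{LP}P-\ip{L\Upsilon}\Upsilon .
\end{equation}
Thus $\ip Q{MQ}\le0$, and equality forces $r$, $s$, $LP$ and $L\Upsilon$ to vanish.
\end{Lemma}
\begin{proof}
As $P_iJ=P_i$, the factor $J$ drops out of $\ip{P_i}{\dot P_i}$. Using $P_ia_i=r_i+y_i$ and $P_i^\top b_i=s_i+z_i$, we read from \eqref{eq:flow} that
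\begin{align*}
&\ip P{\dot P}=-\ip{r+y}r-\ip{s+z}{s+\lambda}-\ip{LP}{P+\Theta},\\
&\ip y{\dot y}+\ip z{\dot z}+\ip K{\dot K}=\ip yr+\ip z{s+\lambda}-\ip C\Upsilon,\\
&\ip\lambda{\dot\lambda}+\ip\Theta{\dot\Theta}+\ip\Upsilon{\dot\Upsilon}\\
&\qquad\qquad=\ip s\lambda+\ip{LP}\Theta+\ip{C-L\Upsilon}\Upsilon .
\end{align*}
The sum of these three equations is \eqref{eq:energy}.
\end{proof}

Next we describe the equilibria. Let $\mc N=\mc T\cap\ker M$.

\begin{Lemma}\label{lm:eq}
(i) If $X\in\mc D_n$ and $XA=BX$, then there is an equilibrium with $P_1=\cdots=P_n=X$.

(ii) Every state in $\mc N$ has $P_1=\cdots=P_n=D$ for some $D$ with $D\one=0$ and $DA=BD$.
\end{Lemma}
\begin{proof}
Whenever all $P_i$ equal one matrix $X$ and $r=s=0$, we have
\begin{equation}\label{eq:sum}
\sum_i\big(y_ie_i^\top-e_iz_i^\top\big)=XA-BX .
\end{equation}
For (i), take $P_i=X$, $y_i=Xa_i$, $z_i=X^\top b_i$, and set $\lambda,\Theta,\Upsilon$ to zero. The sum \eqref{eq:sum} vanishes, so its terms form a tuple in the range of $L$, and we can choose $K$ with $C=0$. Then every right-hand side in \eqref{eq:flow} is zero.

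For (ii), Lemma \ref{lm:energy} shows that $r=s=0$ and that the $P_i$ have a common value $D$, with $D\one=0$ by the definition of $\mc T$. Summing \eqref{eq:U} over the agents and using \eqref{eq:sum} gives $0=DA-BD$.
\end{proof}

The key fact is that a state in $\mc T$ which is not at rest loses energy within one unit of time.

\begin{Lemma}\label{lm:strict}
If $Q_0\in\mc T\setminus\mc N$, then $\|e^MQ_0\|<\|Q_0\|$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lm:energy}, the norm of $Q(t)=e^{tM}Q_0$ is nonincreasing. Suppose it is constant on $[0,1]$. Then $r$, $s$, $LP$ and $L\Upsilon$ vanish on that interval, and there:
\begin{itemize}
\item $K$, $\lambda$ and $\Theta$ are constant, by \eqref{eq:int};
\item $\dot P$ is then constant by \eqref{eq:P}, so $P_i$, $y_i=P_ia_i$ and $z_i=P_i^\top b_i$ are affine in $t$;
\item $\dot\Upsilon=C$ is then affine in $t$, by \eqref{eq:U}.
\end{itemize}
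So $Q(t)$ is a polynomial on $[0,1]$. If its degree is $d$, then the constant $\|Q(t)\|^2$ has degree $2d$. Hence $d=0$ and $MQ_0=0$, contrary to $Q_0\notin\mc N$.
\end{proof}

\subsection{Convergence rate}
The following theorem contains Theorems 2 and 3 of \cite{Tran}.

\begin{Theorem}\label{thm:main}
Let $\mc G_1$ and $\mc G_2$ be isomorphic and let $\mc H$ be connected.

(a) There is $\rho\in(0,1)$, depending only on $A$, $B$ and the weights $w_{ij}$, such that every solution of \eqref{eq:flow} with admissible $Q(0)$ satisfies
\begin{equation}\label{eq:rate}
\|Q(t)-Q^*\|\le\rho^{\lfloor t\rfloor}\|Q(0)-Q^*\|,\qquad t\ge0,
\end{equation}
where $Q^*$ is the admissible equilibrium nearest to $Q(0)$. The distance from $Q(t)$ to each admissible equilibrium is nonincreasing, so these equilibria are stable.

(b) If $\mc G_1$ is friendly, then every $P_i(t)$ converges exponentially to $\Pi^*$. In particular, there is a finite $T>0$ such that $\|P_i(t)-\Pi^*\|<1/2$ for all $i$ and all $t\ge T$. Whenever this inequality holds, the nearest-point projection of $P_i(t)$ onto $\mc P$ is $\Pi^*$.
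\end{Theorem}
\begin{proof}
By Lemma \ref{lm:eq}(i), there is an equilibrium $Q^\circ$ with $P_i^\circ=\Pi^*$ for all $i$. The admissible equilibria thus form the affine space $Q^\circ+\mc N$. For each of them, say $\bar Q$, the error $Q(t)-\bar Q$ solves \eqref{eq:flow} in $\mc T$, so its norm is nonincreasing by Lemma \ref{lm:energy}.

\smallskip\noindent\textit{Step 1: Contraction.}
Let $\mc W$ be the orthogonal complement of $\mc N$ in $\mc T$. For $E\in\mc T$, $F\in\mc N$ and every $c\in\R$,
\[
0\ge\ip{E+cF}{M(E+cF)}=\ip E{ME}+c\ip F{ME}.
\]
Hence $\ip F{ME}=0$, so $\mc W$ is invariant under $M$ and under $e^{M}$. By Lemma \ref{lm:strict} and compactness of the unit sphere of $\mc W$, there is $\rho\in(0,1)$ with $\|e^ME\|\le\rho\|E\|$ for all $E\in\mc W$. The choice of $Q^*$ means that $Q(0)-Q^*\in\mc W$. Iteration gives \eqref{eq:rate} at integer times, and monotonicity gives it in between.

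\smallskip\noindent\textit{Step 2: Recovery of the permutation.}
Let $\mc G_1$ be friendly. Since $Q^*-Q^\circ\in\mc N$, Lemmas \ref{lm:eq}(ii) and \ref{lm:unique} give $P_i^*=\Pi^*$ for all $i$. So the right-hand side of \eqref{eq:rate} bounds $\|P_i(t)-\Pi^*\|$, which gives the exponential convergence and the time $T$. Distinct permutation matrices are at distance at least $2$. A matrix within $1/2$ of $\Pi^*$ is therefore strictly closer to $\Pi^*$ than to any other element of $\mc P$.
\end{proof}

\begin{Remark}
Part (a) uses the isomorphism only to produce one admissible equilibrium, and such an equilibrium exists for all symmetric $A,B$. Let $X$ solve the least squares problem \eqref{eq:rgm} and put $R=XA-BX$. The normal equations are $(RA-BR)J=0$. Take $P_i=X$, $y_i=BXe_i$, $z_i=X^\top b_i$, $\Upsilon_i=R$ and $\lambda_i=-R^\top e_i$. Then $r_i=Re_i$ and $s_i=0$, so the right-hand sides of \eqref{eq:yz} and \eqref{eq:int} vanish. The tuples $y_ie_i^\top-e_iz_i^\top$ and $(r_ia_i^\top+b_i\lambda_i^\top)J$ both have sum zero, so $K$ and $\Theta$ can be chosen to make \eqref{eq:U} and \eqref{eq:P} vanish too. Hence \eqref{eq:rate} also holds for inexact matching. By Lemma \ref{lm:eq}(ii), the agents' common limit is $X+D$ with $D\one=0$ and $DA=BD$, which again solves \eqref{eq:rgm}.
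\end{Remark}

\section{Example}\label{sec:ex}
The conclusion of Theorem \ref{thm:main}(b) fails for every graph that is not friendly. Indeed, let $u$ be an eigenvector of $A$ orthogonal to $\one$. Then $uu^\top$ commutes with $A$, so
\[
X=\Pi^*(I-uu^\top)
\]
lies in $\mc D_n$ and satisfies $XA=BX$. Lemma \ref{lm:eq}(i) gives an admissible trajectory with $P_i(t)=X\ne\Pi^*$ for all $t$.

Asymmetric graphs need not be friendly, as \cite{Aflalo} already notes. For a small instance, take the weighted star
\[
A=B=\begin{bmatrix}0&1&2&3\\1&0&0&0\\2&0&0&0\\3&0&0&0\end{bmatrix},
\qquad
u=\begin{bmatrix}0\\1\\-2\\1\end{bmatrix}.
\]
It is connected, and its distinct edge weights make it asymmetric, so $\Pi^*=I$. Since $Au=0$ and $u^\top\one=0$, the agents can remain at $X=I-uu^\top$ forever. Projection onto $\mc P$, which maximizes $\ip\Pi X$, does not help: $\ip IX=-2$, whereas the transposition of vertices $2$ and $3$ gives $5$. So the standing friendliness assumption of \cite{Tran} cannot be dropped.

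\section{Conclusion}\label{sec:con}
We derived the convergence theorem of \cite{Tran} from one energy identity and the fact that a polynomial of constant norm is constant. The algorithm converges exponentially to the admissible equilibrium nearest its initial state. For isomorphic graphs, it finds $\Pi^*$ from every admissible initial state exactly when the graphs are friendly. As in \cite{Tran}, the rate is not explicit. A natural next step is to bound $\rho$ in terms of spectral data of $A$ and $\mc H$.

\appendix[Proof of Theorem \ref{thm:generic}]
On symmetric $n\times n$ matrices with zero diagonal, consider the determinant of the walk matrix, familiar from the theory of controllable graphs \cite{Godsil}:
\[
f_n(A)=\det[\one,A\one,\ldots,A^{n-1}\one].
\]
An eigenvector of $A$ orthogonal to $\one$ is orthogonal to every column, and so forces $f_n(A)=0$. The zero set of a nonzero polynomial has measure zero, so it suffices to show that $f_n\not\equiv0$. The path with weights $1$ and $2$ gives $f_3=4$. Adding an isolated vertex and expanding along the last row gives
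\[
f_{n+1}(A\oplus0)=\pm\det(A)\,f_n(A).
\]
Here $\det(A)$ is a nonzero polynomial, because $\one\one^\top-I$ is invertible. A product of nonzero polynomials is nonzero, so the claim follows by induction. \hfill$\square$

\end{document}
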